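# Independent Learning in Two-Player Markov Games: A Dichotomy between Coarse and Informed Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many episodes efficient independent learners need in two-player general-sum Markov games when the effective horizon $\Lambda$ is part of the input and policies may depend on the history. Suppose that the game is known, actions are observed, and each player has at most $A$ actions. We construct, in polynomial time, a representation of $T=\exp(O(\log^3(\Lambda A/\varepsilon)))$ product policies with average regret at most $\varepsilon$ against every deviation that follows the learner up to some history and then plays on its own. Their mixture is an approximate extensive-form coarse correlated equilibrium. If the deviation may also see the learner's current action before leaving, as in extensive-form correlated equilibrium, the problem becomes intractable. For every fixed $\delta\in(0,1)$, reaching accuracy $\Lambda^{-17}$ with $T\le\exp(\Lambda^{1-\delta})$ is PPAD-hard under randomized reductions. This holds with two states and for all policies whose action probabilities can be computed efficiently. Earlier lower bounds for independent learning in Markov games required Markov policies or a third player.

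## 1 Introduction

Markov games are the standard model of multi-agent reinforcement learning. In *independent* learning, each agent selects its own policy in every episode, and the agents share no random bits. The average play over $T$ episodes is then a mixture of $T$ product policies. Small regret makes this mixture an approximate equilibrium, whose type depends on the deviations used to measure regret.

In games given by an explicit tree, polynomially many episodes suffice for coarse correlated equilibrium (CCE) and for the finer extensive-form correlated equilibrium (Celli et al., 2020). The tree of a Markov game, however, is exponential in the horizon. Yorulmaz, Aydın and Başar (2026) gave a radically uncoupled algorithm that reaches an $\varepsilon$-CCE in a number of episodes of the form $(C/\varepsilon)^{O(H)}$, where $H$ is the horizon. A fixed discount factor $\gamma$ shortens the horizon to $O(\log(1/\varepsilon))$ and makes their bound quasi-polynomial. The bound remains exponential in the effective horizon $\Lambda=1/(1-\gamma)$.

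The known lower bounds explain this dependence only in part. The bound of Yorulmaz et al. and the two-player bound of Foster, Golowich and Kakade (2023) apply to learners that use Markov policies. For history-dependent policies, Foster et al. need three players. The obstacle is the folk theorem: two players with memory can threaten each other, and their threats are easy to compute (Littman and Stone, 2005). This leads to the following question.

> *When two players may use history-dependent policies, must efficient independent learning take a number of episodes exponential in the effective horizon?*

The answer depends on whether a deviating player may see the action she is about to play. We call such a deviation *informed*, and otherwise *coarse*. Our contributions are as follows.

1. In Section 3, we handle coarse deviations that may start at any history. For known two-player games with observed actions, $\exp(O(\log^3(HA/\varepsilon)))$ episodes suffice (Theorem 1). On the path of play, our construction uses correlation at only $O(\log(H/\varepsilon))$ steps in expectation. Section 4 transfers the guarantee to every discount factor (Corollary 1).

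2. In Section 5, we show that threats cannot help against informed deviations. We construct a two-player, two-state game in which every accurate equilibrium with few components plays an approximate Nash equilibrium of a given bimatrix game (Theorem 2). Hence inverse-polynomial accuracy is PPAD-hard under randomized reductions, even with $\exp(\Lambda^{1-\delta})$ history-dependent profiles (Theorem 3). Unless PPAD has randomized polynomial-time algorithms, there is no efficient no-regret learning against informed deviations (Corollary 2).

The lower bound also covers radically uncoupled learners. The upper bound does not, because it uses observed actions and knowledge of the game.

## 2 Preliminaries and Notations

### 2.1 Markov games

A two-player Markov game has finite state sets, action sets $\mathcal A_1,\mathcal A_2$ of size at most $A$, transition kernels, costs $\ell^i_h(s,a,b)\in[0,1]$, and a fixed initial state. Its description length is $N$. It is either *episodic*, with horizon $H$, $\gamma=1$ and $\Lambda=H$, or *discounted*, with infinite horizon, $\gamma<1$ and $\Lambda=1/(1-\gamma)$.

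A history $\tau_h$ lists the states and action pairs before step $h$, together with the current state. A policy maps histories to mixed actions. Under a product profile $\pi=(\pi^1,\pi^2)$, the two actions are independent given the history, and player $i$ has cost $J_i(\pi)=\mathbb E^\pi\sum_h\gamma^{h-1}\ell^i_h$. Functions of actions are extended linearly to mixed actions. All constants in $O(\cdot)$ are absolute.

### 2.2 Deviations and sparse equilibria

We call the action drawn from a player's policy her *recommendation*. Under a *trigger deviation* $\phi$, she plays her recommendations until a stopping rule tells her to leave. From that step on, she chooses her own actions, using everything she has seen, and receives no more recommendations. An *informed* deviation sees the current recommendation before deciding whether to leave. A *coarse* deviation does not. For product profiles $\pi_1,\dots,\pi_T$, let

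$$
\mathrm{Gap}^{\rm inf}=\max_i\ \sup_{\phi\text{ informed}}\ \frac1T\sum_{t=1}^T\Big[J_i(\pi_t)-J_i(\phi\diamond\pi^i_t,\pi_t^{-i})\Big],
$$

where $\phi\diamond\pi^i_t$ denotes $\phi$ applied to $\pi^i_t$. The deviation does not know $t$. Define $\mathrm{Gap}^{\rm co}$ in the same way with coarse deviations.

These gaps are average regrets. External regret against history-dependent policies corresponds to coarse deviations that leave at the first step. A zero coarse gap gives an extensive-form coarse correlated equilibrium (Farina, Bianchi and Sandholm, 2020). A zero informed gap gives an extensive-form correlated equilibrium (von Stengel and Forges, 2008). We measure the gain of a whole stopping rule, since each single history may have exponentially small probability.

A *representation* of $\pi_1,\dots,\pi_T$ is a Boolean circuit that maps $(t,i,\tau_h)$ to the rational vector $\pi^i_t(\cdot\mid\tau_h)$. The index $t$ is written in binary. In a discounted game, the circuit covers finitely many steps, and play is uniform afterwards.

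## 3 Main Algorithm and Results for Episodic Markov Games

In this section we use the rewards $1-\ell^i_h$. Fix $\varepsilon\in(0,1/2]$ and put $\eta=\varepsilon/8$.

### 3.1 The stage program

Let $v_i(h,s)$ be the value of the zero-sum Markov game in which player $i$ maximizes her reward and the opponent minimizes it. Let $m_i$ be her optimal mixed action at $(h,s)$. The opponent's optimal Markov policy in this game is his *punishing policy*.

By backward induction, we attach to each state a distribution $\sigma$ on action pairs and, for each player, a *surplus* $g_i$ and a *reserve* $\rho_i$. The surplus measures how much she receives above $v_i$. The reserve is a part of the surplus that can be denied to a deviator. In layer $H+1$, set $g_i=2\eta$ and $\rho_i=\eta$. At an earlier state, with primes referring to the next state, define

$$
U_i(a,b)=1-\ell^i_h(s,a,b)+\mathbb E[v_i'\mid a,b]-v_i,\qquad G_i(a,b)=\mathbb E[g_i'\mid a,b],\qquad R_i(a,b)=\mathbb E[\rho_i'\mid a,b].
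$$

When an argument carries the index $-i$, player $i$'s own action is written first. Thus $U_i(m_i,a_{-i})\ge0$ for every $a_{-i}$. A bar denotes expectation under $\sigma$, and $\sigma_i$ is the marginal of player $i$.

We choose $\sigma$, numbers $\theta_i>0$ and functions $u_i,f_i:\mathcal A_i\to[-2,1]$ such that, for both players and all actions,

- **(P1)** $100\,\theta_i\le\bar R_i\le200\,\theta_i$ and $\bar U_i\ge0$;
- **(P2)** $U_i(a,\sigma_{-i})\le\bar U_i+\theta_i\min\{u_i(a),\,2(1-\sigma_i(a))\}$;
- **(P3)** $\sigma_i(a)\ge m_i(a)(1+f_i(a))$ and $\sigma(a,b)\ge m_1(a)m_2(b)(1+f_1(a)+f_2(b))$;
- **(P4)** $\mathbb E_{m_i}u_i\le0$ and $\mathbb E_{m_i}[u_i^2-u_i+f_i^2-f_i]\le8\bar U_i/\theta_i+1/H$.

Conditions (P3) and (P4) let $\sigma$ move away from $m_1\otimes m_2$ only if the step pays out a corresponding amount of surplus.

**Lemma 1.** *The stage program is feasible. A solution can be found by solving $O(\log^2(H/\eta))$ linear programs of polynomial size.*

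Given a solution, set

$$
g_i=\bar U_i+\bar G_i,\qquad \omega_i=\min_{a}\mathbb E_\sigma\big[\mathbf 1\{a_i\ne a\}(R_i-2\theta_i)\big],\qquad \rho_i=\min\{g_i/2,\ \bar R_i+\omega_i\}. \tag{1}
$$

Call player $i$ *rich* if $\rho_i=g_i/2$. The *defect* of the state is

$$
d=\frac1H+\sum_{i=1}^2\Big(1-\mathbb E_\sigma\sqrt{G_i/g_i}\Big)+\sum_{i=1}^2\Big(1-\mathbb E_\sigma\sqrt{R_i/\rho_i}\Big). \tag{2}
$$

Let $d_0>0$ be a sufficiently small absolute constant.

**Lemma 2.** *If $d\le d_0$, one can compute mixed actions $x_1,x_2$ and a nonnegative measure $\nu$ of mass $\kappa=O(d)$ such that $\sigma=(1-\kappa)\,x_1\otimes x_2+\nu$.*

If $d>d_0$, we put $\kappa=1$ and $\nu=\sigma$.

### 3.2 The algorithm

We first describe an episode that uses a shared random source. The episode index will then replace this source. Each player has a public *debt* $\xi_i\in[0,1]$, which is the fraction of her reserve that must be denied to a deviator.

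**Algorithm 1 (one episode).** Start with $\xi_1=\xi_2=0$, and repeat the following at each step.

1. Player $i$ is *free* if $d\le d_0$, she is rich, and $\xi_i\le1/2$. In that case, let $F_i$ be the set of actions $a$ for which $G_i(a,x_{-i})/g_i$ and $R_i(a,x_{-i})/\rho_i$ both lie in $[0.95,1.05]$. Otherwise she is *pinned*, and $F_i$ consists of one most likely action under $\sigma_i$.

2. The source issues an instruction that both players see. With probability $\kappa$, it dictates a pair drawn from $\nu/\kappa$. Otherwise it draws $a_i\sim x_i$ independently. If $a_i\notin F_i$, it dictates $a_i$. If $a_i\in F_i$, it discards $a_i$ and tells player $i$ to sample privately from $x_i$ conditioned on $F_i$. An instruction that dictates some action is an *intervention*.

3. The players act. A player is *caught* if she does not play her dictated action, or plays outside $F_i$ when told to sample.

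4. The new debt of a pinned player is
$$
\xi_i'=\big[\xi_i\rho_i-\omega_i\big]_+/\bar R_i. \tag{3}
$$
A free player who played $a\notin F_i$ keeps her debt. If she played $a\in F_i$, it becomes
$$
\xi_i'=\Big[\xi_i\rho_i+\bar U_i+\textstyle\sum\nu G_i+\theta_iu_i(a)+G_i(a,x_{-i})-g_i\Big]_+\Big/R_i(a,x_{-i}). \tag{4}
$$

5. Once a player is caught, or after the $B$-th intervention, both players use their punishing policies until the end. The cap $B=O(\log^2(H/\varepsilon))$ is fixed in Appendix B.5.

A player who samples privately can favor her better actions without being caught. Update (4) adds this gain to her debt. A large debt pins her, and she must then match instructions that a deviator does not see. Neither debts nor pinning change the distribution $\sigma$ of honest play.

**Theorem 1.** *Let an episodic two-player Markov game with observed actions and $\varepsilon\in(0,1/2]$ be given. A deterministic algorithm, running in time $\mathrm{poly}(N,H,1/\varepsilon)$, outputs a representation of $T=\exp(O(\log^3(HA/\varepsilon)))$ history-dependent product profiles with $\mathrm{Gap}^{\rm co}\le\varepsilon$.*

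*Proof outline.* The full proof is in Appendix B. First, a player who stops receiving instructions can earn at most $v_i+g_i-\xi_i\rho_i$, while following them earns $v_i+g_i-2\eta$ in the absence of the cap.

Second, the probability of an intervention is bounded by $O(d)$ plus five times the expected decrease of $\xi_1^2+\xi_2^2$. Up to $1/H$, the defect is bounded by the expected decrease of $\sum_i\log(g_i\rho_i)$. Hence only $O(\log(H/\varepsilon))$ interventions occur in expectation, and the cap is rarely reached.

Third, the time and content of each intervention can be drawn with $O(\log(HA/\varepsilon))$ bits. The index $t$ enumerates these bits. ∎

Two players who know the game can compute the same list separately and cycle through it. Over $K$ episodes, their regret against coarse deviations is at most $\varepsilon K+HT$. They need neither communication nor shared randomness.

## 4 Equilibria in Discounted Markov Games

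The truncation used by Yorulmaz et al. (2026) applies directly. Theorem 1 depends on the horizon only through its logarithm, so the discount factor need not be fixed.

**Corollary 1.** *Let a discounted two-player Markov game with observed actions and $\varepsilon\in(0,1/2]$ be given. In time $\mathrm{poly}(N,\Lambda,1/\varepsilon)$, one can compute a representation of $\exp(O(\log^3(\Lambda A/\varepsilon)))$ history-dependent product profiles with $\mathrm{Gap}^{\rm co}\le\varepsilon$.*

*Proof.* Put $H=\lceil\Lambda\log(2\Lambda/\varepsilon)\rceil$. Apply Theorem 1, with accuracy $\varepsilon/2$, to the $H$-step game with costs $\gamma^{h-1}\ell^i$. Under any play, the later steps contribute a cost between $0$ and $\Lambda\gamma^H\le\varepsilon/2$. ∎

## 5 Computational Lower Bound for Informed Deviations

Let $M=(L^1,L^2)$ be an $n\times n$ bimatrix game with costs in $[0,1]$. Its Nash gap at a pair of mixed actions is

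$$
\mathrm{NG}(x,y)=L^1(x,y)-\min_aL^1(a,y)+L^2(x,y)-\min_bL^2(x,b).
$$

Fix an integer $\Lambda\ge40$, and put $\alpha=\Lambda^4$ and $\beta=\Lambda^8$. The game $Q_\Lambda(M)$ is either episodic with $H=\Lambda$ or discounted with $\gamma=1-1/\Lambda$. It starts in an *active* state and has one other, absorbing, state. Each player chooses an action in $[n]$ or *quits*, which we write as $\mathsf q$. The game stays active until someone quits.

The costs are $\ell^i=\frac12+\frac{c^i}{2\beta}$. In the absorbing state, $c^i=0$. In the active state, $(c^1,c^2)$ is given by the following table.

| | $b\in[n]$ | $\mathsf q$ |
|---|---|---|
| $a\in[n]$ | $(L^1(a,b)+\alpha,\ L^2(a,b)-\alpha)$ | $(-\beta,\ 0)$ |
| $\mathsf q$ | $(0,\ \beta)$ | $(0,\ 0)$ |

The large payments form a matching-pennies cycle, in which each player quits with probability about $\alpha/\beta$. A player told to quit has no future surplus to lose, so threats do not affect her. The opponent's quitting rate must therefore deter her from entering with a best response in $M$. She faces the same rate when told to continue. In effect, every step charges the players their regret in $M$.

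Given $\pi_1,\dots,\pi_T$, draw $t$ uniformly and play $\pi_t$. Let $x_h$ and $y_h$ be $\pi^1_t(\cdot\mid\tau_h)$ and $\pi^2_t(\cdot\mid\tau_h)$, with the mass on $\mathsf q$ moved to action $1$.

**Theorem 2.** *Let $\pi_1,\dots,\pi_T$ be arbitrary product profiles of $Q_\Lambda(M)$ with $\mathrm{Gap}^{\rm inf}\le\Lambda^{-17}$. Then, for some step $h\le\Lambda^2$,*

$$
\mathbb E\,\mathrm{NG}(x_h,y_h)\le6\sqrt{\frac{1+\log T}{\Lambda}}.
$$

*Proof outline.* The full proof is in Appendix C. We use two kinds of deviation. A player either quits when told to continue, or enters once when told to quit. A linear combination of the resulting inequalities bounds the regret in $M$ at step $h$ by the change in the players' total continuation value, up to a small error. This bound telescopes, so the total regret is at most a constant. The same inequalities show that quitting is rare. Finally, the history reveals at most $\log T$ nats about $t$. At most steps, a best response to the predicted play is therefore almost a best response to the actual play. ∎

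We use the theorem of Chen, Deng and Teng (2009): finding a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with entries in $[0,1]$ is PPAD-complete.

**Theorem 3.** *Fix $\delta\in(0,1)$, and assume that PPAD has no randomized polynomial-time algorithms. Then no algorithm running in time $\mathrm{poly}(N,\Lambda)$ outputs, for every two-player, two-state Markov game and with probability at least $2/3$, a representation of $T\le\exp(\Lambda^{1-\delta})$ product profiles with $\mathrm{Gap}^{\rm inf}\le\Lambda^{-17}$. This holds for both episodic and discounted games.*

*Proof.* Given $M$, run such an algorithm on $Q_\Lambda(M)$ with $\Lambda=\lceil(288n^2)^{1/\delta}\rceil$. The bound in Theorem 2 is at most $6\sqrt{2\Lambda^{-\delta}}\le1/(2n)$. Sample $t$, simulate at most $\Lambda^2$ steps with the circuit, and compute each $\mathrm{NG}(x_h,y_h)$. By Markov's inequality, one of these gaps is at most $1/n$ with probability at least $1/2$. The procedure takes polynomial time, and repetition increases its success probability. ∎

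**Corollary 2.** *Under the same assumption, there is no $c>0$ for which a polynomial-time learning procedure has regret at most $\mathrm{poly}(N,\Lambda)\,T^{1-c}$ against informed deviations, with probability at least $2/3$, in all two-player Markov games. The procedure may be centralized, may know the game, and may use any policies with efficiently computable action probabilities. The statement also holds if learners and deviators observe only states, their own actions and their own costs.*

*Proof.* Such a procedure reaches gap $\Lambda^{-17}$ with $T=\mathrm{poly}(N,\Lambda)$, so the reduction above applies with $\delta=1/2$. For the last statement, let the active state record the previous action pair. Both players then know the history while the game is active, and the deviations in Appendix C act only during that time. ∎

The exponent $1-\delta$ is nearly optimal. Compute a Markov correlated equilibrium of the truncated game by backward induction, and round its probabilities to a polynomially fine grid. Let $t$ contain one independent digit for each layer. The past then reveals nothing about the current digit, so $\mathrm{Gap}^{\rm inf}\le\varepsilon$ is attained with $\log T=O(\Lambda\log^2(\Lambda A/\varepsilon))$.

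## 6 Conclusion

The quantity $\log T$ counts the shared random bits that the episode index replaces. In known two-player Markov games with observed actions, polylogarithmically many bits give inverse-polynomial accuracy against coarse deviations. Against informed deviations, an efficient construction needs $\Lambda^{1-o(1)}$ bits, unless PPAD has randomized polynomial-time algorithms.

We have not determined whether polynomially many episodes suffice against all coarse trigger deviations, or whether Theorem 1 extends to hidden actions. The lower bound concerns inverse-polynomial accuracy and makes no claim at constant accuracy.

## A Related Work

With unrestricted shared randomness, correlated equilibria of Markov games are tractable. Daskalakis, Golowich and Zhang (2023) learn nonstationary Markov CCE. Anagnostides et al. (2026) compute approximate normal-form correlated equilibria for any fixed number of players. The hardness in Theorem 3 therefore comes from the limit on correlation.

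Foster et al. (2023) introduced sparse equilibria as a tool for lower bounds, together with the idea of predicting the hidden component from the history. Appendix C.4 is a version of their argument. To exclude threats, they use the third player of Borgs et al. (2010), as do Anagnostides et al. (2024) and Peng and Rubinstein (2024) in extensive-form games. In our construction, a player who has been told to quit takes over that role.

Chen et al. (2026) prove hardness of sparse correlated equilibria in two-player normal-form games, assuming the PCP conjecture for PPAD. They suppress threats by geometrically decreasing stakes, which makes the accuracy exponentially small in the number of rounds. Our accuracy is inverse-polynomial in that number. They also compute $O(1/\varepsilon)$-sparse CCE of two-player extensive-form games in time polynomial in the tree size.

Enforcing pure recommendations by minmax threats goes back at least to Solan and Vieille (2002). Our debts adapt the promised values of Abreu, Pearce and Stacchetti (1990), but they change only the deviator's continuation value.

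## B Analysis of Algorithm 1

The backward induction maintains $\eta\le\rho_i\le g_i/2\le H$, as Lemma 3 verifies. At the current state we may thus assume $\eta\le R_i\le G_i/2\le H$. We drop the player index when it is clear. Write $e_i=1-\max_a\sigma_i(a)$.

### B.1 Proof of Lemma 1

For mixed actions $z=(z_1,z_2)$, put

$$
\theta_i'=R_i(z)/200,\qquad w_i(a)=\min\{1,\ z_i(a)/m_i(a)-1\},
$$

with $w_i(a)=1$ when $m_i(a)=0$. These functions are continuous in $z$. By Kakutani's theorem, there is a $z$ such that each $z_i$ is supported on the maximizers of $a\mapsto U_i(a,z_{-i})-\theta_i'w_i(a)$. Let $\lambda_i$ be the maximum, and take $\sigma=z_1\otimes z_2$.

The vector $z_i-m_i(1+w_i)$ is nonnegative, is supported on $\{w_i=1\}$, and has mass $-\mathbb E_{m_i}w_i$. Therefore $\mathbb E_mw\le0$ and $\mathbb E_{z_i}w=\mathbb E_mw^2$. It follows that $\bar U=\lambda+\theta'\mathbb E_mw^2\ge\lambda$. Also $0\le U(m_i,z_{-i})\le\lambda+\theta'\mathbb E_mw$. Hence

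$$
\bar U\ge\theta'\,\mathbb E_m[w^2-w]\ge0. \tag{5}
$$

Let $\theta$ be the power of two in $[\theta',2\theta')$, and set $u=(\theta'/\theta)w$ and $f=w-w^2/2$. Condition (P1) holds.

For (P2), we have $U(a,z_{-i})\le\lambda+\theta'w(a)\le\bar U+\theta u(a)$. Moreover, $U(a,z_{-i})-U(a',z_{-i})\le2\theta$ for every $a'$ in the support of $z_i$. Averaging over $a'\sim z_i$ gives the second bound in (P2).

Condition (P3) follows from $z_i\ge m_i(1+w_i)\ge0$ and $w_1w_2\ge-(w_1^2+w_2^2)/2$. Finally, $f^2\le\frac94w^2$ and $\mathbb E_mw\le0$ give

$$
\mathbb E_m[u^2-u+f^2-f]\le4\,\mathbb E_m[w^2-w]\le8\bar U/\theta,
$$

by (5). So (P4) holds even without the term $1/H$.

To find a solution, enumerate the powers of two $\theta_1,\theta_2\in[\eta/200,H]$. Delete the term $1/H$ from (P4), and replace each square by the maximum of its tangents on a grid of mesh $1/H$. This gives a linear program, which is feasible for some pair $(\theta_1,\theta_2)$. The tangents underestimate a square by at most $1/(4H^2)$, so every solution satisfies (P1)–(P4). ∎

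### B.2 Consequences of a small defect

**Lemma 3.** *The invariant $\eta\le\rho\le g/2\le H$ is preserved, and every summand in (2) is nonnegative. For $X\in\{G/g,\,R/\rho\}$ and every measure $0\le\mu\le\sigma$,*

$$
\mathbb E_\sigma(\sqrt X-1)^2=O(d),\qquad \mathbb E_\sigma X=1+O(d),\qquad \textstyle\sum\mu X\le2|\mu|+O(d).
$$

*In particular, $\bar U=O(d)\,g$. If $d\le d_0$, then also*

$$
\omega/\bar R\ge e/3-O(d). \tag{6}
$$

*Proof.* We have $g/2\ge\bar G/2\ge\bar R$ and $\omega\ge-2\theta$. Thus $\rho\ge98\theta>0$. We use the identity

$$
2(1-\mathbb E\sqrt X)=\mathbb E(\sqrt X-1)^2+(1-\mathbb EX). \tag{7}
$$

If $\mathbb EX\le1$, both terms on the right are nonnegative. Otherwise $X=R/\rho$ and $\rho=\bar R+\omega<\bar R$. In that case $-\omega\le2\theta\Pr(R<2\theta)$, so

$$
\mathbb EX-1=-\frac\omega\rho\le\frac1{49}\Pr\Big(X<\frac1{49}\Big)\le\frac1{36}\mathbb E(\sqrt X-1)^2.
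$$

In both cases, (7) is nonnegative, and both terms on its right are bounded in absolute value by a constant times its left side. This gives the first two estimates. The third follows from $X\le2+2(\sqrt X-1)^2$.

Since $\mathbb E\sqrt{R/\rho}\le1$ and $R\ge\eta$, we get $\rho\ge\eta$. By (1), $v+g-2\eta$ is the expected remaining reward when $\sigma$ is played at every state. Hence $g\le H+2\eta\le2H$.

Finally, $R-2\theta\ge0.48\bar R$ when $R\ge\bar R/2$, and $R-2\theta\ge-0.02\bar R$ always. For $d\le d_0$, the event $R<\bar R/2$ has probability $O(d)$. This proves (6). ∎

Suppose that $d\le d_0$. If a player is not rich, then $\omega/\bar R=\rho/\bar R-1=O(d)$, and (6) gives

$$
e=O(d). \tag{8}
$$

If she is rich, then $\theta=\Omega(g)$, so the right side of the second inequality in (P4) is $O(d)$. Condition (P3) implies $\mathbb E_mf\le0$. Therefore

$$
\mathbb E_mu^2,\quad \mathbb E_mf^2,\quad -\mathbb E_mu,\quad -\mathbb E_mf\qquad\text{are all nonnegative and }O(d). \tag{9}
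$$

*Proof of Lemma 2.* If some player is not rich, keep the part of $\sigma$ in which she takes her most likely action. This is a product measure, and it has mass $1-O(d)$ by (8).

If both are rich, put $\hat x_i=m_i(1+f_i-f_i^2)\mathbf 1\{|f_i|\le1/3\}$. When $|f_1|,|f_2|\le1/3$,

$$
(f_1-f_1^2)(f_2-f_2^2)\le\tfrac{16}9|f_1f_2|\le f_1^2+f_2^2.
$$

So (P3) gives $\hat x_1\otimes\hat x_2\le\sigma$. Also $\hat x_i\ge m_i(1+f_i-12f_i^2)$ everywhere, so $\hat x_i$ has mass at least $1-O(d)$ by (9). Normalizing $\hat x_1$ and $\hat x_2$ proves the lemma. ∎

**Lemma 4.** *Debts stay in $[0,1]$. At every step of honest play,*

$$
\sigma_i(\mathcal A_i\setminus F_i)\le5\big(\xi_i^2-\mathbb E\,\xi_i'^2\big)+O(d). \tag{10}
$$

*Proof.* **Pinned player.** Since $\xi\rho-\omega\le\rho-\omega\le\bar R$, update (3) lies in $[0,1]$. The left side of (10) equals $e$. If $d>d_0$, then (10) is trivial. Otherwise, Lemma 3 gives $\xi'\le[\xi-e/3]_++O(d)$.

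If she is not rich, (10) follows from this bound and (8). If she is rich, then $\xi>1/2$. Hence $(\xi-e/3)^2\le\xi^2-e/5$, which again gives (10).

**Free player.** Let $Y(a)=G(a,x_{-i})/g$ and $Z(a)=R(a,x_{-i})/\rho$. Apply Lemma 3 with $\mu=\nu$. Since $\kappa=O(d)$, its first two estimates also hold under $x_1\otimes x_2$. The function $(\sqrt{\,\cdot\,}-1)^2$ is convex, so they hold for $Y$ and $Z$ under $x_i$.

Consequently, $\mathcal A_i\setminus F_i$ has probability $O(d)$ under both $x_i$ and $\sigma_i$. This set contributes $O(d)$ to the means of $Y$ and $Z$. Thus, for $V\in\{Y-1,\,Z-1\}$,

$$
\big|\mathbb E_{x_i}[V\mathbf 1_{F_i}]\big|=O(d),\qquad \mathbb E_{x_i}[V^2\mathbf 1_{F_i}]=O(d). \tag{11}
$$

These bounds also hold for $V=u$. Indeed, $\sigma_i-m(1+f)$ is nonnegative with mass $O(d)$, and (9) gives $\mathbb E_m[(1+f)u]=O(d)$ and $\mathbb E_m[(1+f)u^2]=O(d)$. Moreover, $u$ is bounded and $\|\sigma_i-x_i\mathbf 1_{F_i}\|_1=O(d)$.

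Since $\rho=g/2$, update (4) equals $[\Psi]_+$, where

$$
\Psi=\frac{\xi+c+(\theta/\rho)u+2(Y-1)}{Z},\qquad c=\frac{\bar U+\sum\nu G}{\rho}=O(d).
$$

On $F_i$, the numerator is at most $\frac12+O(d)+\frac1{98}+\frac1{10}$, and the denominator is at least $0.95$. Thus $\xi'\le1$ when $d_0$ is small enough.

The function $\Psi^2$ has bounded first and second derivatives on this range, and it equals $\xi^2$ at $(c,u,Y,Z)=(0,0,1,1)$. Taylor expansion and (11) give $\mathbb E\,\xi'^2\le\xi^2+O(d)$. This proves (10). ∎

### B.3 The value of a deviation

**Lemma 5.** *Consider a step before punishment has begun. Suppose that player $i$ sees the current and all later instructions only after acting, while the opponent follows Algorithm 1. Then her expected remaining reward is at most $v_i+g_i-\xi_i\rho_i$.*

*Proof.* We use backward induction. The claim holds in layer $H+1$, since $g-\xi\rho\ge0$. Once punishment begins, she earns at most $v'$. In particular, reaching the cap cannot violate the inductive bound.

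Suppose she plays $a$. Let $\mu(b)$ be the probability that the opponent plays $b$ and she is not caught. Her remaining reward minus $v$ is at most

$$
U(a,\sigma_{-i})+\sum_b\mu(b)\,(G-\xi'R)(a,b), \tag{12}
$$

where her own action is written first. Note that $G-\xi'R\ge R>0$.

If she is pinned, then $\mu(b)=\sigma(a,b)$. By (P2), the expression (12) is at most

$$
\bar U+\bar G-\xi'\bar R-\mathbb E_\sigma\big[\mathbf 1\{a_i\ne a\}(R-2\theta)\big]\le g-\xi'\bar R-\omega\le g-\xi\rho.
$$

If she is free and $a\in F_i$, then $\mu(b)\le x_{-i}(b)+\nu(a,b)$. By (P2) and (4), the expression (12) is at most

$$
\bar U+\theta u(a)+G(a,x_{-i})-\xi'R(a,x_{-i})+\textstyle\sum\nu G\le g-\xi\rho.
$$

If she is free and $a\notin F_i$, then $\mu(b)=\sigma(a,b)$. This measure has mass $O(d)$ by the proof of Lemma 4. By (P2) and Lemma 3, the expression (12) is at most $\theta+O(d)g\le g/2\le g-\xi\rho$. ∎

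### B.4 The number of interventions

**Lemma 6.** *In honest play without the cap, the expected number of remaining interventions, from any history, is at most an integer $B_0=O(\log(H/\eta))$.*

*Proof.* The action pair at each step has law $\sigma$. By Lemmas 2 and 4, an intervention has probability at most

$$
\kappa+\sum_i\sigma_i(\mathcal A_i\setminus F_i)\le5\sum_i\big(\xi_i^2-\mathbb E\,\xi_i'^2\big)+O(d).
$$

From $1-\sqrt X\le-\frac12\log X$ and Jensen's inequality,

$$
d\le\frac1H+\frac12\sum_i\Big(\log(g_i\rho_i)-\mathbb E\log(g_i'\rho_i')\Big).
$$

Both bounds telescope in expectation. The lemma follows because $\xi_i\in[0,1]$ and $g_i,\rho_i\in[\eta,2H]$. ∎

### B.5 Proof of Theorem 1

**An ideal source.** Put $B=2B_0\lceil\log_2(H/\eta)\rceil$. Apply Markov's inequality and Lemma 6 after every $2B_0$ interventions. This shows that honest play reaches the cap with probability at most $\eta/H$.

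Without the cap, the expected remaining reward at a state is $V_i=v_i+g_i-2\eta$. With the cap, honest play therefore earns at least $V_i(1,s_1)-\eta$.

Couple a coarse deviation with uncapped honest play until the player leaves or the cap is reached. She decides to leave before seeing the current instruction. At that moment, honest play has conditional remaining reward $V_i$, and Lemma 5 bounds hers by $V_i+2\eta$. The event that the cap is reached first contributes at most $\eta$. Her reward is thus at most $V_i(1,s_1)+3\eta$, and the gap is at most $4\eta$.

**A finite source.** We generate instructions by the interval method (Han and Hoshi, 1997), using $B$ independent uniform seeds in $[0,1)$. Start with the first seed and the interval $[0,1)$. At each step, split the current interval in proportion to the probabilities of the at most $5A^2$ instructions. Issue the instruction whose piece contains the seed. If it is not an intervention, keep that piece. Otherwise, restart with the next seed and the interval $[0,1)$. This realizes the ideal source exactly.

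Now round each seed down to a multiple of $1/D$, where $D=\lceil5A^2H^2B/\eta\rceil$. Fix the earlier seeds and all randomness of the players and transitions. The successive splits for the current seed, along the path with no intervention, are then determined. They have at most $5A^2H$ endpoints. Rounding this seed therefore changes an instruction with probability at most $5A^2H/D$.

For honest play, and for every deviation, the two executions differ with probability at most $\eta/H$. The gap is now at most $6\eta$. For each value $t$ of the rounded seeds, both players can compute all instructions and debts from $t$ and the history. Thus $t$ defines a product profile, and

$$
T=D^B=\exp\big(O(\log^3(HA/\varepsilon))\big).
$$

**Numerical precision.** To keep bit lengths polynomial, let $\zeta=\eta/(4H)$ and make three changes.

- At each state, add a constant in $[0,\zeta)$ to player $i$'s rewards so that $v_i$ is a multiple of $\zeta$.
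- Before passing $g_i$ and $\rho_i$ to the previous layer, round them down to multiples of $2\zeta$ and $\zeta$, respectively.
- Round new debts up to multiples of $1/H$.

These changes preserve $\eta\le\rho_i\le g_i/2\le H$ and $\xi_i\in[0,1]$. The true honest reward is still at least $v_i+g_i-2\eta$. Lemma 5 acquires an error of at most $2\zeta$ per step, since larger debts only reduce (12). The telescoping sums in Lemma 6 acquire an error of $O(1/H)$ per step. The final gap is therefore at most $7\eta\le\varepsilon$.

Finally, $d$ need only be approximated, because the analysis allows any state with $d\ge d_0/2$ to be treated as having a large defect. The construction thus runs in polynomial time. ∎

## C Proof of Theorem 2

Let $K=\Lambda$ in the episodic case and $K=\Lambda^2$ in the discounted case. We measure costs by $c^i$. In these units, no informed deviation gains more than $\epsilon=2\beta\Lambda^{-17}=2\Lambda^{-9}$. Note that $(2\beta+6)\epsilon\le1$.

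All expectations refer to honest play with $t$ uniform. Define

$$
Y^i_h=\sum_{k\ge h}\gamma^{k-1}c^i_k,\qquad W^i_h=-\mathbb E\,Y^i_h,\qquad W_h=W^1_h+W^2_h.
$$

In both cases, $|Y^i_{K+1}|\le\beta\Lambda e^{-\Lambda}\le1/2$.

If the game is active at step $h$, exactly one of four events occurs: nobody quits ($C_h$), only player 1 quits ($E^1_h$), only player 2 quits ($E^2_h$), or both quit ($E^{12}_h$).

Let $\tilde a_h,\tilde b_h$ be the actions, with $\mathsf q$ replaced by $1$. Given $(t,\tau_h)$, they have law $x_h\otimes y_h$. Put $\bar x_h=\mathbb E[x_h\mid\tau_h]$ and $\bar y_h=\mathbb E[y_h\mid\tau_h]$. Let $a^*_h$ and $b^*_h$ be best responses in $M$ to $\bar y_h$ and $\bar x_h$. They depend only on $\tau_h$. Define

$$
L^i_h=L^i(\tilde a_h,\tilde b_h),\qquad p^1_h=L^1(a^*_h,\tilde b_h),\qquad p^2_h=L^2(\tilde a_h,b^*_h),
$$

$$
r_h=L^1_h-p^1_h+L^2_h-p^2_h\in[-2,2],\qquad \Gamma_h=\gamma^{h-1}\mathbb E[r_h\mathbf 1_{C_h}].
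$$

### C.1 Two families of deviations

Let $f\in[0,1]$ be a function of $\tau_h$ and player $i$'s recommendation at step $h$. Quitting at step $h$ with probability $f$ gains $\mathbb E[fY^i_h]$. Applying this to $f$, to $1-f$ and to the constant $1$ gives

$$
\mathbb E[fY^i_h]\le\epsilon,\qquad -\mathbb E[fY^i_h]\le W^i_h+\epsilon,\qquad W^i_h\ge-\epsilon. \tag{13}
$$

Next, a player who is told to quit at step $h$ may instead play her best response, $a^*_h$ or $b^*_h$, and quit at the following step. Obeying costs zero, so

$$
\gamma^{h-1}\,\mathbb E\big[(\alpha+p^1_h)\mathbf 1_{E^1_h}-\beta\mathbf 1_{E^{12}_h}\big]\ge-\epsilon, \tag{14}
$$

$$
\gamma^{h-1}\,\mathbb E\big[-(\alpha-p^2_h)\mathbf 1_{E^2_h}+\beta\mathbf 1_{E^{12}_h}\big]\ge-\epsilon. \tag{15}
$$

### C.2 The total regret

The definition of the costs gives the pathwise identities

$$
Y^1_h-Y^1_{h+1}=\gamma^{h-1}\big[(L^1_h+\alpha)\mathbf 1_{C_h}-\beta\mathbf 1_{E^2_h}\big],\qquad
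Y^2_h-Y^2_{h+1}=\gamma^{h-1}\big[(L^2_h-\alpha)\mathbf 1_{C_h}+\beta\mathbf 1_{E^1_h}\big].
$$

Consider

$$
\Xi_h=\mathbb E\big[(\alpha-p^2_h)(Y^1_h-Y^1_{h+1})+(\alpha+p^1_h)(Y^2_h-Y^2_{h+1})\big].
$$

Substitute the identities. The terms on $E^1_h$ and $E^2_h$ equal $\beta$ times the sum of the left sides of (14) and (15). On $C_h$, the terms $\alpha^2$ cancel:

$$
(\alpha-p^2_h)(L^1_h+\alpha)+(\alpha+p^1_h)(L^2_h-\alpha)=\alpha r_h+p^1_hL^2_h-p^2_hL^1_h\ge\alpha r_h-1.
$$

Hence $\Xi_h\ge\alpha\Gamma_h-1-2\beta\epsilon$.

For an upper bound, note that $p^2_h$ depends only on $\tau_h$ and player 1's recommendation. Likewise, $p^1_h$ depends only on $\tau_h$ and player 2's recommendation. Both are also functions of $\tau_{h+1}$. So (13) applies to all four terms that contain them, and

$$
\Xi_h\le\alpha(W_{h+1}-W_h)+W^1_h+W^2_{h+1}+4\epsilon.
$$

Since $W^i_h\le W_h+\epsilon$, the two bounds give

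$$
\Gamma_h\le W_{h+1}-W_h+\frac{W_h+W_{h+1}+2}{\alpha}. \tag{16}
$$

Let $W^*=\max\{0,W_1,\dots,W_{K+1}\}$. Sum (16) from $h$ to $K$, and use $W_{K+1}\le1$ and $K/\alpha\le\Lambda^{-2}$. This yields

$$
\sum_{k=h}^K\Gamma_k\le1-W_h+\frac{2(W^*+1)}{\Lambda^2}. \tag{17}
$$

The left side is at least $-2\Lambda$ for every $h$. Therefore $W^*+1\le(2\Lambda+2)/(1-2\Lambda^{-2})\le3\Lambda$. Now take $h=1$ in (17) and use $W_1\ge-2\epsilon$ to obtain

$$
\sum_{h\le K}\Gamma_h\le1+2\epsilon+6/\Lambda\le2. \tag{18}
$$

### C.3 Quitting is rare

For $j\in\{1,2,12\}$, let $\Sigma_j=\sum_{h\le K}\gamma^{h-1}\Pr(E^j_h)$. Summing the identity for $Y^2$ and using (13) gives

$$
\beta\Sigma_1\le\mathbb E[Y^2_1-Y^2_{K+1}]+\alpha\Lambda\le\epsilon+\tfrac12+\alpha\Lambda.
$$

So $\Sigma_1\le2\Lambda^{-3}$. From (14), and from the sum of (14) and (15),

$$
\beta\Sigma_{12}\le(\alpha+1)\Sigma_1+K\epsilon,\qquad(\alpha-1)\Sigma_2\le(\alpha+1)\Sigma_1+2K\epsilon.
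$$

Thus $\Sigma_1+\Sigma_2+\Sigma_{12}\le6\Lambda^{-3}$. The event $C_h$ fails only if someone quits at a step $k\le h$, and then $\gamma^{h-1}\le\gamma^{k-1}$. Hence $\gamma^{h-1}(1-\Pr(C_h))\le6\Lambda^{-3}$ for each $h\le K$. Together with (18), this gives

$$
\sum_{h\le K}\gamma^{h-1}\,\mathbb E\,r_h\le2+12K\Lambda^{-3}\le3. \tag{19}
$$

### C.4 From regret to the Nash gap

Since the entries of $M$ lie in $[0,1]$, a best response to $\bar y_h$ is within $\|y_h-\bar y_h\|_1$ of optimal against $y_h$. The same holds for the other player. Therefore

$$
\mathrm{NG}(x_h,y_h)\le\mathbb E[r_h\mid t,\tau_h]+\|x_h-\bar x_h\|_1+\|y_h-\bar y_h\|_1.
$$

Let $I_h$ be the mutual information between $t$ and the action pair at step $h$, conditional on $\tau_h$. By Pinsker's inequality and data processing, each of the two norms has expectation at most $\sqrt{2I_h}$. The chain rule gives $\sum_hI_h\le\log T$. By (19) and the Cauchy–Schwarz inequality,

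$$
\sum_{h\le K}\gamma^{h-1}\,\mathbb E\,\mathrm{NG}(x_h,y_h)\le3+\sqrt{8\Lambda\log T}.
$$

The weights on the left sum to at least $\Lambda/2$. So some $h\le K$ satisfies

$$
\mathbb E\,\mathrm{NG}(x_h,y_h)\le\frac6\Lambda+\sqrt{\frac{32\log T}\Lambda}\le\sqrt{32+\frac{36}\Lambda}\,\sqrt{\frac{1+\log T}\Lambda}\le6\sqrt{\frac{1+\log T}\Lambda}.\qquad∎
$$
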